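# Exact Minimax Risk for Laplacian Constrained Precision Matrices: Only Cycles Cost a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the estimation of the Laplacian of a connected graph on $p$ nodes from $n$ Gaussian observations, under the squared Frobenius norm divided by $p$. Ying, Cardoso and Palomar (2021) gave the rate $d\log p/n$ for graphs with maximum degree $d$ and nonzero eigenvalues in $[1/M,M]$. We determine the minimax risk with its exact constant for growing $d$, and we remove the lower bound on the eigenvalues. In their sparse regime, the risk over graphs of average degree at most $\bar d$ is $2M^2(\bar d-2+o(\bar d))\log(p/\bar d)/n$. The leading term therefore counts independent cycles rather than edges. We also remove the sparsity condition: under a degree bound alone, the risk is asymptotic to $M^2\min\{d\tau^2,\tau\}$, where $\tau^2=2\log(p/\min\{d,\sqrt n\})/n$.

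## 1 Introduction

The precision matrix of a Gaussian vector encodes its conditional independence graph. In graph signal processing this matrix is often required to be a graph Laplacian (Egilmez et al., 2017; Ying et al., 2020). The constraint has statistical benefits. Pavez (2022) showed that the constrained maximum likelihood estimator has symmetrized Stein loss $O(\sqrt{\log p/n})$ on every connected graph, following a similar result of Soloff et al. (2020) for M-matrices. Kelner et al. (2020) recovered the graphs of Gaussian free fields without condition number bounds. Recent estimators use spectral sparsification (Echave-Sustaeta Rodríguez et al., 2026) or effective resistances (Kjellson et al., 2026).

Minimax rates for unconstrained sparse precision matrices are known up to constants (Ren et al., 2015; Cai et al., 2016). Exact constants are known in simpler problems, such as sparse normal means (Donoho et al., 1992; Donoho and Johnstone, 1994) and regression with independent Gaussian covariates (Su and Candès, 2016).

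The closest work is Ying et al. (2021), which gives the rate $d\log p/n$ for Laplacians with nonzero eigenvalues in $[1/M,M]$. Its upper bound needs $n\gtrsim s\log p$, where $s\ge p-1$ is the number of edges. Its lower bound is stated for $d=o(\sqrt{n/\log p})$ and $p\gtrsim n^\beta$ with $\beta>1$. The two bounds thus concern different regimes. The eigenvalue condition also excludes large grids and paths, including the path on which that lower bound is built. Our proofs use neither bound.

**Our contributions:**

- In the regime of that lower bound, we prove that the minimax risk is asymptotic to $2M^2d\log(p/d)/n$ as $d\to\infty$. The constant is the same with and without the spectral gap.
- We show that the maximum degree can be replaced by the average degree minus two, and that this is sharp. Trees have risk $O(M^2/n)$ once $n\ge d\log^2p$. For unconstrained precision matrices, in contrast, a hidden matching already costs order $\log p/n$.
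- We find the exact risk for all growing degrees. It has a phase transition at $d=1/\tau$, beyond which sparsity does not help and a quadratic program is asymptotically minimax.

Section 2 describes the model and the tools. Section 3 states and proves the results, and Section 4 concludes.

**Notation:** $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_2$ are the Euclidean, Frobenius and operator norms, and $\|u\|_\Gamma^2=u^\top\Gamma u$. The basis vectors are $\mathbf e_i$, the indicator vector of a set $A$ is $\mathbf 1_A$, and $\Pi=I-\mathbf 1\mathbf 1^\top/p$. Limits are taken as $n\to\infty$, with $p,d,\bar d$ depending on $n$. All $o(\cdot)$ terms are uniform over the parameter space. The constants $c,C>0$ may depend on quantities that have been fixed.

## 2 Laplacian Constrained Gaussian Graphical Models

A connected graph with weights $w_{ij}=w_{ji}\ge0$ has Laplacian
$$\Omega=\sum_{i<j}w_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .$$
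We observe $n$ independent copies of $x\sim N(0,\Sigma)$, where $\Sigma=\Omega^+$ is the pseudoinverse. The density of $x$ on $\mathbf 1^\perp$ is proportional to $\exp(-x^\top\Omega x/2)$. Let $S$ be the sample covariance matrix, $D_i=\Omega_{ii}$, and
$$R_{ij}=\|\mathbf e_i-\mathbf e_j\|_\Sigma^2,\qquad \widehat R_{ij}=\|\mathbf e_i-\mathbf e_j\|_S^2 .$$
The number $R_{ij}$ is the effective resistance between $i$ and $j$.

We consider three parameter spaces.

- $\mathcal G(d,M)$ contains the connected Laplacians with at most $d$ neighbors per node and $\lambda_{\max}(\Omega)\le M$.
- $\mathcal G(d,\bar d,M)$, for $2\le\bar d\le d$, contains those members of $\mathcal G(d,M)$ with at most $\bar dp/2$ edges.
- $\mathcal F(d,M)$ contains those members of $\mathcal G(d,M)$ with $\lambda_2(\Omega)\ge1/M$. This is the space of Ying et al. (2021), with $d_{n,p}=d+1$.

The minimax risk over a space $\mathcal P$ is
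$$\mathcal R(\mathcal P)=\inf_{\widehat\Omega}\sup_{\Omega\in\mathcal P}\mathbb E\,\frac1p\|\widehat\Omega-\Omega\|_{\rm F}^2 .$$
By scaling, the risks over the first two spaces are proportional to $M^2$. We therefore take $M=1$ in the proofs of all upper bounds.

**Lemma 1.** *Let $\Omega$ be a connected Laplacian with $\lambda_{\max}(\Omega)\le1$, so that $D_i\le1$.*

*(a) For $u\perp\mathbf 1$, one has $\|u\|_\Sigma\ge\|u\|$ and $u^\top\Sigma\Omega\mathbf e_i=u_i$. For every $v$, $\|\Omega v\|_\Sigma^2=v^\top\Omega v$.*

*(b) (Foster, 1949) $\sum_{i<j}w_{ij}R_{ij}=p-1$.*

*(c) For $i\ne j$, one has $(\Omega x)_i(x_i-x_j)=\varepsilon_i^2+\sqrt{D_iR_{ij}-1}\,\varepsilon_ig_{ij}$, where $\varepsilon_i=(\Omega x)_i/\sqrt{D_i}$ and $g_{ij}$ are independent standard normal variables.*

*Proof.* Parts (a) and (b) follow from $\Sigma\succeq\Pi$ and $\Sigma\Omega=\Pi$. By (a), $(\Omega x)_i$ has variance $D_i$ and has covariance $1$ with $x_i-x_j$. Regressing $x_i-x_j$ on it gives (c). □

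**Lemma 2.** *Let $S$ be the sample covariance of $n$ independent $N(0,\Gamma)$ vectors in $\mathbb R^p$.*

*(a) Fix $u,v$, and put $\sigma=\|u\|_\Gamma\|v\|_\Gamma$, $\rho=u^\top\Gamma v$ and $\xi=u^\top(S-\Gamma)v$. Then*
$$\mathbb P(|\xi|>z)\le2e^{-\kappa(z)},\qquad \kappa(z)=\frac{nz^2}{2(\sigma^2+\rho^2)+4\sigma z}.$$
*If $\kappa(z)\ge1$, then $\mathbb E[|\xi|^r;|\xi|>z]\le Cz^re^{-\kappa(z)}$ for $r=2,4$.*

*(b) Let $0<\epsilon<1$. With probability at least $1-2\exp(Cm\log p-c\epsilon^2n)$, the bound $|u^\top(S-\Gamma)v|\le\epsilon\|u\|_\Gamma\|v\|_\Gamma$ holds for all $u,v$ supported on a common set of at most $m$ coordinates.*

*Proof.* Each summand of $u^\top Sv$ has the law of $\frac{\sigma+\rho}2g_1^2-\frac{\sigma-\rho}2g_2^2$, with $g_1,g_2$ independent standard normal. Its centered cumulant generating function at $\lambda$ is at most $(\sigma^2+\rho^2)\lambda^2/(2-4\sigma|\lambda|)$ for $2\sigma|\lambda|<1$. This gives Bernstein's bound in (a). The moment bound follows by integration, since $\kappa(\lambda z)\ge\lambda\kappa(z)$ for $\lambda\ge1$. For (b), apply (a) to a $1/4$-net of the $\|\cdot\|_\Gamma$ unit sphere on each of at most $p^m$ supports. □

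## 3 Exact Optimality under Frobenius Norm

We use a sparse regime and a more general high-dimensional regime:
$$d=o\big(\sqrt{n/\log p}\big)\quad\text{and}\quad p\ge n^\beta\ \text{ for a fixed }\beta>1/2; \tag{S}$$
$$\log p=o(n)\quad\text{and}\quad p/\min\{d,\sqrt n\}\to\infty. \tag{H}$$
Regime (S) contains the regime of the lower bound in Ying et al. (2021), and (H) contains (S).

**Theorem 1.** *Fix $M>1$ and let $d\to\infty$.*

*(a) Under (S), for every sequence $2\le\bar d\le d$,*
$$\mathcal R(\mathcal G(d,\bar d,M))=\big(\bar d-2+o(\bar d)\big)\,\frac{2M^2\log(p/\bar d)}n .$$

*(b) Under (H), put $\Lambda=\log(p/\min\{d,\sqrt n\})$ and $\tau=\sqrt{2\Lambda/n}$. Then $\mathcal R(\mathcal F(d,M))$ and $\mathcal R(\mathcal G(d,M))$ both equal*
$$(1+o(1))\,M^2\min\{d\tau^2,\tau\}.$$

**Remark 1.** A connected graph with $s=\bar dp/2$ edges has $s-p+1\approx(\bar d-2)p/2$ independent cycles. By (a), each cycle adds $4M^2\log(p/\bar d)/n$ to the unnormalized risk. A spanning tree adds nothing at this order, although it is unknown and its edges may be arbitrarily weak.

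Sections 3.1 and 3.2 prove the upper bounds, which do not need $d\to\infty$. Section 3.3 proves the lower bounds. Throughout, $\delta\in(0,1/20)$ is fixed and is sent to zero last.

### 3.1 Screening Estimator and Minimax Upper Bound

In this subsection $\Lambda=\log(p/\bar d)$ and $\tau=\sqrt{2\Lambda/n}$. Under (S), $\Lambda\asymp\log p$, $d\tau\to0$ and $p^{-3}=o(1/n)$.

#### 3.1.1 Screening estimator

Entrywise thresholding loses about $\tau^2$ on each entry whose size is near $\tau$. The Laplacian constraint allows us to find some of these entries. If a small set of nodes is weakly attached to the rest of the graph, then the noise in its rows nearly cancels when the rows are added.

Split the data into batches $0,1,2$ of size $\lfloor\delta n\rfloor$ and a batch $3$ containing the rest. Let $S_0,\dots,S_3$ be their sample covariances. Let $K$ be the matrix whose $i$-th row $K_i$ minimizes the score matching criterion (Hyvärinen, 2005)
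$$\tfrac12u^\top S_0u-u_i$$
over $u\perp\mathbf 1$ with at most $d+1$ nonzero entries. As in Janková and van de Geer (2017), form the debiased matrices
$$T^{(r)}=K+K^\top-KS_rK^\top,\qquad r=1,2,3 .$$
For a sufficiently large $C_1=C_1(\delta,\beta)$, proceed as follows.

1. Let $E_1$ contain the pairs with $-T^{(1)}_{ij}>C_1\tau$. Call a connected component of this graph *small* if it has at most $q=\lceil1/\delta\rceil$ nodes, and *large* otherwise.
2. Let $E_2$ contain the pairs $\{i,j\}$ such that $i$ lies in a small component $A$, $j\notin A$, and $-\mathbf 1_A^\top T^{(2)}\mathbf e_j>\delta\tau/2$.
3. Keep the entries of $T^{(3)}$ on the diagonal and on $E_1\cup E_2$. Soft-threshold all other entries at $t=(1+3\delta)\tau$.
4. Project in Frobenius norm onto the convex set of possibly disconnected Laplacians with $\lambda_{\max}\le1$.

The projection cannot increase the loss, and it makes the normalized loss at most $1$.

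#### 3.1.2 Minimax Upper Bound

**Theorem 2.** *Under (S), $\mathcal R(\mathcal G(d,\bar d,M))\le(\bar d-2+o(\bar d))M^2\tau^2$.*

*Proof.* Let $s\le\bar dp/2$ be the number of true edges.

**Step 1: Bounding the bias.** Put $\Delta=K-\Omega$, with rows $\Delta_i$. Comparing $K_i$ with $\Omega\mathbf e_i$ and using Lemma 1(a) gives
$$\tfrac12\Delta_i^\top S_0\Delta_i\le-\Delta_i^\top(S_0-\Sigma)\Omega\mathbf e_i .$$
Apply Lemma 2(b) with $m=2d+2$ and $\epsilon=C\sqrt{d\log p/n}$. Since $\|\Omega\mathbf e_i\|_\Sigma\le1$, with probability at least $1-p^{-3}$,
$$\max_i\|\Delta_i\|_\Sigma^2\le b:=Cd\log p/n=o(\tau).$$
Condition on a batch $0$ with this property. Then $\|K_i\|_\Sigma\le1+\sqrt b$. Since $\Delta\mathbf 1=0$,
$$T^{(r)}-\Omega=-\Delta\Sigma\Delta^\top-K(S_r-\Sigma)K^\top, \tag{1}$$
and every entry of $\Delta\Sigma\Delta^\top$ is at most $b$ in absolute value.

**Step 2: Finding the edges that leave small components.** By (1) and Lemma 2(a), with probability at least $1-p^{-3}$ all entries of $T^{(1)}-\Omega$ are at most $C_1\tau$ in absolute value. Condition on such a batch $1$. Then $E_1$ consists of true edges and contains every edge of weight above $2C_1\tau$.

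For a small component $A$, the total weight leaving $A$ is therefore $\mathbf 1_A^\top\Omega\mathbf 1_A\le2C_1qd\tau=o(1)$. By Lemma 1(a),
$$\|K^\top\mathbf 1_A\|_\Sigma\le(\mathbf 1_A^\top\Omega\mathbf 1_A)^{1/2}+q\sqrt b=o(1).$$
Apply (1) and Lemma 2(a) to batch $2$. With probability at least $1-p^{-3}$, for all small $A$ and all $j$,
$$|\mathbf 1_A^\top(T^{(2)}-\Omega)\mathbf e_j|\le qb+o(\tau)<\delta\tau/2 .$$
Condition on this event too. For $j\notin A$ we have $-\mathbf 1_A^\top\Omega\mathbf e_j=\sum_{i\in A}w_{ij}$. Hence $E_2$ contains every edge of weight at least $\delta\tau$ that leaves a small component. Also, each selected pair $(A,j)$ is joined by a true edge, so $|E_2|\le2qs$.

**Step 3: Counting the remaining edges.** Let $E_3$ contain the true edges outside $E_1$ that do not leave a small component. Each of them lies inside a component or joins two large components.

Add these edges to $E_1$ one at a time. Fewer than $\delta p$ additions merge two components, because there are fewer than $\delta p$ large components. Every other addition creates a new independent cycle. A subgraph of the true graph has at most $s-p+1$ independent cycles. Thus
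$$|E_3|\le s-p+1+\delta p. \tag{2}$$

**Step 4: Summing the errors.** Expectations now refer to batch $3$. By (1), every entry satisfies
$$\mathbb E(T^{(3)}_{ij}-\Omega_{ij})^2\le b^2+C/n=o(\tau^2).$$
The $O(\bar dp)$ entries that are kept therefore contribute $o(\bar dp\tau^2)$.

A thresholded entry has absolute error at most $\min\{w_{ij},t\}+|T^{(3)}_{ij}-\Omega_{ij}|$. Its risk is at most $t^2+o(\tau^2)$ on $E_3$. On any other thresholded true edge, Step 2 gives $w_{ij}<\delta\tau$, so the risk is at most $\delta^2\tau^2+o(\tau^2)$.

For a thresholded non-edge, put $\xi=K_i^\top(S_3-\Sigma)K_j$. The error is at most $|\xi|$, and it vanishes unless $|\xi|>t-b$. Lemma 2(a) applies with $\sigma\le1+o(1)$, $\rho=O(\sqrt b)$ and sample size at least $(1-3\delta)n$. Since $(1-3\delta)(1+3\delta)^2\ge1+2\delta$, eventually $\kappa(t-b)\ge(1+\delta)\Lambda$. These entries contribute at most
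$$Cp^2\tau^2(\bar d/p)^{1+\delta}=o(\bar dp\tau^2).$$

The excluded events add at most $3p^{-3}=o(\tau^2)$ to the normalized risk. By (2), this risk is at most
$$\big[(\bar d-2+2\delta)(1+3\delta)^2+\bar d\delta^2+o(\bar d)\big]\tau^2 .$$
Letting $\delta\to0$ proves the theorem. □

#### 3.1.3 Trees

For trees Theorem 2 gives $o(\log p/n)$. The spanning tree method of Chow and Liu (1968) gives a quantitative bound.

**Proposition 1.** *Under (S), the minimax risk over the trees in $\mathcal G(d,M)$ is $O\big(M^2(1/n+d\log^2p/n^2)\big)$.*

*Proof.* Let $\eta=C\sqrt{\log p/n}$. Take a minimum spanning tree for the costs $\widehat R_{ij}$. Give its edges the weights $1/\widehat R_{ij}$, discard weights at most $32\eta^2$, and project as above. It suffices to work on the event of Lemma 2(b) with $m=4$ and $\epsilon=\eta\le1/2$, which fails with probability at most $p^{-3}$.

On a tree the edge increments are independent, with variances $1/w_e$. Let $u$ be the incidence vector of a true edge $e$, and let $\{i,j\}$ be another pair separated by $e$. With a suitable orientation, $\mathbf e_i-\mathbf e_j=u+v$, where $u^\top\Sigma v=0$ and $\|v\|_\Sigma\ge1$. Therefore
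$$\widehat R_{ij}-\widehat R_e\ge\tfrac12\|v\|_\Sigma^2-2\eta\|v\|_\Sigma w_e^{-1/2}>0\qquad\text{if }w_e>16\eta^2 .$$
All such edges are selected. The true path of any other selected pair contains an edge of weight at most $16\eta^2$, so that pair is discarded.

No false edge survives, and the error on a true edge is at most $48\eta^2+2w_e|\widehat R_e/R_e-1|$. By Minkowski's inequality, the row of a node of degree $d_i$ has risk at most $C(d_i^2\eta^4+1/n)$. Finally, $\sum_id_i^2\le2pd$. □

### 3.2 Minimax Upper Bound for All Degrees

From now on $\Lambda$ and $\tau$ are as in Theorem 1(b). Under (H), $\Lambda\to\infty$ and $\tau\to0$. Since $\log p\le\Lambda+\frac12\log n$, we also have
$$\log p/n=o(\tau). \tag{3}$$
When $d\tau$ does not tend to zero, the bound on the bias in (1) is no longer negligible, so different arguments are needed.

**Theorem 3.** *Under (H), $\mathcal R(\mathcal G(d,M))\le(1+o(1))M^2\min\{d\tau^2,\tau\}$.*

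We prove the bound $\tau$ for every $d$, and then the bound $d\tau^2$ for $d\tau\le1$.

#### 3.2.1 Above the transition

Let $\widehat K$ solve the quadratic program
$$\min_K\ \tfrac12\operatorname{tr}(KSK)-\operatorname{tr}K\quad\text{subject to}\quad \max_iK_{ii}\le1,\quad \operatorname{tr}(KS)\le(1+\delta)p,$$
where $K$ ranges over Laplacians with weights $k_{ij}\ge0$. Put $\Delta=\widehat K-\Omega$.

Apply Lemma 2(b) with $\epsilon=\delta$ and $m=\lfloor cn/\log p\rfloor$ for a small $c$. Its event fails with probability at most $2e^{-c'n}$, for some $c'>0$. The normalized loss is bounded, so we may work on this event. There $|\widehat R_{ij}/R_{ij}-1|\le\delta$. Hence $\Omega$ is feasible by Lemma 1(b), and $\operatorname{tr}(\widehat K\Sigma)\le p(1+\delta)/(1-\delta)$. First-order optimality gives
$$\operatorname{tr}(\Delta S\Delta)\le\Phi(\widehat K)-\Phi(\Omega),\qquad\Phi(K):=\operatorname{tr}K-\operatorname{tr}(KS\Omega). \tag{4}$$

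**Step 1: Bounding the left side of (4).** We use the sampling argument behind the transfer principle of Oliveira (2016). The quadratic form $Q=S-(1-\delta)\Sigma$ is nonnegative on $m$-sparse vectors.

Let $c_i=\sum_{j\ne i}|\Delta_{ij}|\le2$, and ignore rows with $c_i=0$. Let $V$ equal $-c_i\operatorname{sign}(\Delta_{ij})(\mathbf e_i-\mathbf e_j)$ with probability $|\Delta_{ij}|/c_i$. Then $\mathbb EV=\Delta_i$, and an average of $m-1$ independent copies of $V$ is $m$-sparse. Taking the expectation of its quadratic form yields
$$(m-2)\Delta_i^\top Q\Delta_i\ge-\mathbb EV^\top QV\ge-2\sum_{j\ne i}|\Delta_{ij}|\widehat R_{ij}.$$
Now sum over $i$, and use $\sum_{i\ne j}|\Delta_{ij}|\widehat R_{ij}\le2\operatorname{tr}((\widehat K+\Omega)S)\le Cp$. By Lemma 1(a),
$$\operatorname{tr}(\Delta S\Delta)\ge(1-\delta)\|\Delta\|_{\rm F}^2-Cp/m. \tag{5}$$

**Step 2: Bounding the right side of (4).** We have $\Phi(K)=\sum_{i\ne j}k_{ij}\xi_{ij}$, where $\xi_{ij}=1-(\mathbf e_i-\mathbf e_j)^\top S\Omega\mathbf e_i$. In the notation of Lemma 1(c), let $\zeta_i$ and $\eta_{ij}$ be the sample averages of $1-\varepsilon_i^2$ and $\varepsilon_ig_{ij}$. Put $t=(1+\delta)\tau$ and $a_{ij}=(\eta_{ij}^2-t^2)_+/(2t)$. Since $D_i\le1$,
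$$\xi_{ij}\le|\zeta_i|+\sqrt{R_{ij}-1}\,|\eta_{ij}|\le|\zeta_i|+\frac t2(R_{ij}-1)+\frac{\eta_{ij}^2}{2t}\le|\zeta_i|+\frac t2R_{ij}+a_{ij}.$$
Multiply by $\widehat k_{ij}$ and sum. Using $\widehat k_{ij}a_{ij}\le w_{ij}a_{ij}+\delta\Delta_{ij}^2+a_{ij}^2/(4\delta)$ together with (4) and (5), we get
$$(1-2\delta)\|\Delta\|_{\rm F}^2\le\frac{1+\delta}{1-\delta}\,pt+W,$$
where
$$W=\frac{Cp}m+|\Phi(\Omega)|+\sum_i|\zeta_i|+\sum_{i\ne j}\Big(w_{ij}a_{ij}+\frac{a_{ij}^2}{4\delta}\Big).$$

**Step 3: Bounding the remainder.** By (3), $p/m=o(p\tau)$. The variable $\Phi(\Omega)$ is centered with variance $2\operatorname{tr}(\Omega^2)/n\le2p/n$. Also $\mathbb E|\zeta_i|\le\sqrt{2/n}=o(\tau)$.

Lemma 2(a), with $\sigma=1$ and $\rho=0$, gives $\mathbb Ea_{ij}^2\le C\tau^2e^{-(1+\delta)\Lambda}$. Thus $\mathbb E\sum w_{ij}a_{ij}=o(p\tau)$. Since $pe^{-\Lambda}\le\sqrt n$,
$$\mathbb E\sum_{i\ne j}a_{ij}^2\le Cp\tau\sqrt\Lambda\,e^{-\delta\Lambda}=o(p\tau).$$
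Hence $\mathbb EW=o(p\tau)$. Letting $\delta\to0$ gives the bound $(1+o(1))\tau$.

#### 3.2.2 Below the transition

Suppose $d\tau\le1$. Then eventually $\Lambda=\log(p/d)$, and $d\log p=o(n)$ by (3). We bound the risk by an entropy, an idea that goes back to Yang and Barron (1999). The sharp constant comes from the relation between information and mean squared error in Guo et al. (2005) and Verdú (2010).

Estimators with values in $\{\|K\|_{\rm F}^2\le p\}$ form a convex, weak-\* compact subset of $L^\infty$. Each risk is convex and lower semicontinuous on this set. By the minimax theorem (Fan, 1953), the minimax risk is the supremum of the Bayes risks of finitely supported priors.

Fix such a prior and a node $i$. Let $B_i$ be the Bayes risk for estimating $\Omega\mathbf e_i$ in squared norm. It suffices to show $B_i\le(1+o(1))d\tau^2$, uniformly in the prior and in $i$.

**Step 1: Reducing to a regression.** Shift each observation by a multiple of $\mathbf 1$ so that its coordinates other than $i$ sum to zero. This map is invertible and preserves $u^\top x$ for $u\perp\mathbf 1$. Let $X$ be the resulting $n\times p$ matrix, $y$ its $i$-th column, and $U$ the other columns.

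Let $\mathcal N=\mathcal N(\Omega)$ be a set of $d$ nodes other than $i$ that contains the neighbors of $i$. Given $(\Omega,U)$,
$$y=\theta+\sqrt v\,\varepsilon,\qquad v=1/D_i\ge1,\qquad\varepsilon\sim N(0,I_n),$$
where $\theta=\sum_jw_{ij}U_j/D_i$ lies in the span of the columns $U_{\mathcal N}$.

Let $n\widehat v$ be the smallest residual sum of squares over all sets $\mathcal N'$ of $d$ columns of $U$. Write $P_{\mathcal N}$ for the projection onto the span of $U_{\mathcal N}$. Then
$$\|\varepsilon\|^2-\max_{\mathcal N'}\|P_{\mathcal N\cup\mathcal N'}\varepsilon\|^2\le n\widehat v/v\le\|\varepsilon\|^2 .$$
The maximum is over at most $e^{d(\Lambda+1)}$ chi-squared variables, each with at most $2d$ degrees of freedom. Its second moment is therefore $O(d^2\Lambda^2)$. The estimator $\widehat D=\min\{1,1/\widehat v\}$ satisfies $|\widehat D-D_i|\le2|\widehat v/v-1|$, so
$$\mathbb E(\widehat D-D_i)^2\le C(1/n+d^2\tau^4)=o(d\tau^2). \tag{6}$$

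**Step 2: Adding noise to the response.** For $0\le t\le1/\delta$, let $y_t=y+\sqrt t\,z$ with $z\sim N(0,I_n)$ independent. Let $X_t$ be $X$ with $y$ replaced by $y_t$. Define
$$\ell_t=\frac{\Omega\mathbf e_i}{1+tD_i},\qquad\psi_t=X_t\ell_t=\frac{y_t-\theta}{v+t}.$$
The Bayes risk $J(t)=\mathbb E\|\psi_t-\mathbb E[\psi_t\mid X_t]\|^2$ is the sum of
$$J_1(t)=\mathbb E\big\|\mathbb E[\psi_t\mid X_t,\mathcal N]-\mathbb E[\psi_t\mid X_t]\big\|^2\quad\text{and}\quad J_2(t)=\mathbb E\big\|\psi_t-\mathbb E[\psi_t\mid X_t,\mathcal N]\big\|^2 .$$

Let $f_t$ and $g_t$ be the densities of $y_t$ given $(U,\mathcal N)$ and given $U$. Both are finite Gaussian mixtures that solve the heat equation. Integration by parts gives de Bruijn's identity
$$\frac{d}{dt}\mathrm{KL}(f_t\|g_t)=-\frac12\int f_t\,\|\nabla\log f_t-\nabla\log g_t\|^2 .$$
Here $-\nabla\log f_t$ and $-\nabla\log g_t$ are the two conditional means in $J_1$. Moreover, $\mathbb E\,\mathrm{KL}(f_0\|g_0)$ is the conditional mutual information of $\mathcal N$ and $y$ given $U$, which is at most $\log\binom{p-1}d$. Therefore
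$$\int_0^{1/\delta}J_1(t)\,dt\le2d(\Lambda+1).$$

For $J_2$, let $r=(I-P_{\mathcal N})y_t$ and estimate $\psi_t$ by $(n-d-2)r/\|r\|^2$. Since $\mathbb E(1/\chi^2_{n-d})=1/(n-d-2)$, this estimator has risk $(d+2)/(v+t)$ given $\Omega$. Thus $J_2(t)\le d+2$, and
$$\int_0^{1/\delta}J(t)\,dt\le(1+o(1))\,2d\Lambda. \tag{7}$$

**Step 3: Returning to the Euclidean loss.** Let $m(t)=\mathbb E\|\ell_t-\mathbb E[\ell_t\mid X_t]\|^2$. Let $\ell_t'$ be a conditionally independent copy of $\ell_t$ given $X_t$. Then
$$J(t)=\tfrac12\mathbb E\|X_t(\ell_t-\ell_t')\|^2,\qquad m(t)=\tfrac12\mathbb E\|\ell_t-\ell'_t\|^2 .$$
The difference $\ell_t-\ell_t'$ is orthogonal to $\mathbf 1$, is $(2d+1)$-sparse, and has norm at most $2$. By Lemmas 1(a) and 2(b), all such vectors $u$ satisfy $\|X_tu\|^2\ge(1-\delta)n\|u\|^2$, outside an event of probability at most $2e^{-cn}$. Hence
$$J(t)\ge(1-\delta)\,n\,\big(m(t)-4e^{-cn}\big).$$
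Since $\int_0^{1/\delta}(1+t)^{-2}dt=1/(1+\delta)$, (7) shows that some $t\le1/\delta$ satisfies
$$(1+t)^2m(t)\le\Big(\frac{1+\delta}{1-\delta}+o(1)\Big)d\tau^2 .$$
For this $t$, estimate $\Omega\mathbf e_i=(1+tD_i)\ell_t$ by $(1+t\widehat D)\,\mathbb E[\ell_t\mid X_t]$. A randomized estimator cannot beat the Bayes risk, so (6) gives
$$\sqrt{B_i}\le(1+t)\sqrt{m(t)}+\delta^{-1}\,o\big(\sqrt{d\tau^2}\big).$$
Letting $\delta\to0$ completes the proof of Theorem 3. □

### 3.3 Minimax Lower Bound

**Theorem 4.** *Fix $M>1$. Under (H) with $d\to\infty$, $\mathcal R(\mathcal F(d,M))\ge(1-o(1))M^2\min\{d\tau^2,\tau\}$.*

As in Donoho et al. (1992), we place rare signals just below the detection threshold. Two features of Laplacians need attention. A new edge also changes two diagonal entries, which would double the information about it. In addition, every graph in the prior must satisfy the degree and eigenvalue constraints.

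For an unweighted graph $A$, write $\mathcal L(A)$ for its Laplacian and $|A|$ for its number of edges. We use two facts about labeled $k$-regular graphs on $p\to\infty$ nodes, for even $k$ with $4\le k\le p/2$.

- With $\mu=k/(p-1)$, their number is asymptotic to $\sqrt2\,e^{1/4}\big(\mu^\mu(1-\mu)^{1-\mu}\big)^{\binom p2}\binom{p-1}k^p$ (Liebenau and Wormald, 2024, completing work of McKay and Wormald).
- All but a vanishing fraction satisfy $\|\mathcal L(A)-k\Pi\|_2\le C\sqrt k$, with $C$ universal (Friedman, 2008; Cook et al., 2018; Tikhomirov and Youssef, 2019).

Call a $k$-regular graph *good* if $\|\mathcal L(A)-k\Pi\|_2\le\delta k$. We have $(1-\mu)^{1-\mu}\ge e^{-\mu}$ and $\binom{p-1}k\ge\mu^{-k}$. So, for $k\ge C^2/\delta^2$ and large $p$, there are at least $(p/3k)^{pk/2}$ good graphs.

*Proof of Theorem 4.*

**Step 1: Constructing the sub-parameter set.** Fix an even $h\ge\max\{6,C^2\}/\delta^2$ and a good $h$-regular graph $H$. Let $H_i$ be the star formed by the edges of $H$ at node $i$.

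Let $k$ be the largest even integer not exceeding $\min\{d-h,1/\tau\}$. Then $k\sim\min\{d,1/\tau\}\to\infty$ and $k/p\le e^{-\Lambda}$. Put $N=pk/2$ and $a=(1-10\delta)\tau$, so that $ak\le1$.

Let $\mathcal A$ contain the graphs on all $p$ nodes that are subgraphs of some good $k$-regular graph and have minimum degree at least $(1-\delta)k$. For $A\in\mathcal A$, define
$$\Omega_A=a\mathcal L(A)+\frac{1-ak}h\mathcal L(H)+\frac ah\sum_i(k-\deg_Ai)\,\mathcal L(H_i).$$
This is a Laplacian with maximum degree at most $k+h\le d$. In operator norm, its three terms are within $3\delta$, $\delta$ and $4\delta$ of $ak\Pi$, $(1-ak)\Pi$ and $0$, respectively. Hence $\|\Omega_A-\Pi\|_2\le8\delta$.

Since $M>1$, the matrices $M\Omega_A/(1+8\delta)$ belong to $\mathcal F(d,M)$ for small $\delta$. By scaling, it suffices to bound the risk over $\{\Omega_A:A\in\mathcal A\}$.

**Step 2: Choosing the prior.** Give $A\in\mathcal A$ probability $\gamma^{|A|}/Z$, where $\gamma=\Lambda k/p$ and $Z$ is the normalizing constant. The good graphs alone give $Z\ge(\Lambda/3)^N$. Therefore
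$$\mathbb E\,\Lambda^{N-|A|}=\frac{\Lambda^N}Z\sum_{A\in\mathcal A}(k/p)^{|A|}\le3^N(1+k/p)^{\binom p2}\le(3e)^N .$$
By Jensen's inequality, $\mathbb E(N-|A|)\le N\log(3e)/\log\Lambda=o(N)$.

Call an edge $f\in A$ *removable* if $A\setminus f\in\mathcal A$. An edge that is not removable has an endpoint with $k-\deg_Ai>\delta k-1\ge\delta k/2$. Since $\sum_i(k-\deg_Ai)=2(N-|A|)$, at most $4(N-|A|)/\delta$ edges are not removable. Also $|H|=o(N)$. Consequently
$$\mathbb E\,\#\{\text{removable edges of }A\text{ outside }H\}=(1-o(1))N. \tag{8}$$

**Step 3: Bounding the posterior probability of an edge.** Let $f=\{i,j\}$ be removable. Write $\mathcal L(H_i)/h=\mathbf e_i\mathbf e_i^\top+F_i$, where $\|F_i\|_{\rm F}^2=3/h$. The last term of $\Omega_A$ compensates for the diagonal change caused by $f$:
$$\Omega_A-\Omega_{A\setminus f}=-a\big(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top+F_i+F_j\big).$$
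This matrix has Frobenius norm at most $\sqrt2(1+\delta)a$. Let $\nu_r$ be the eigenvalues of $\Omega_A^{-1/2}(\Omega_A-\Omega_{A\setminus f})\Omega_A^{-1/2}$ on $\mathbf 1^\perp$. Then
$$\sum_r\nu_r^2\le\frac{2(1+\delta)^2a^2}{(1-8\delta)^2}\le2(1-\delta)^2\tau^2\to0 .$$
Under $\Omega_A$, the log-likelihood ratio of $\Omega_A$ to $\Omega_{A\setminus f}$ has variance $\frac n2\sum_r\nu_r^2\le2\Lambda$ and mean
$$\frac n2\sum_r\big(-\log(1-\nu_r)-\nu_r\big)\le(1+o(1))(1-\delta)^2\Lambda .$$
By Chebyshev's inequality, it is at most $(1-\delta)\Lambda$ with probability $1-o(1)$, uniformly in $A$ and $f$. On that event, the posterior odds of $f\in A$, given the data and all other edges, are at most
$$\gamma e^{(1-\delta)\Lambda}\le\Lambda e^{-\delta\Lambda}\to0 .$$

For $f\notin H$, the two entries of $\Omega_A$ at $f$ equal $-a$ if $f\in A$, and $0$ otherwise. Revealing the other edges can only lower their Bayes risk. Each therefore has Bayes risk at least
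$$(1-o(1))\,a^2\,\mathbb P(f\text{ is a removable edge of }A).$$
Summing with (8), the normalized Bayes risk is at least $(1-o(1))\,2a^2N/p=(1-o(1))\,ka^2$. Rescaling and letting $\delta\to0$ proves the theorem. □

*Proof of Theorem 1.* Part (b) follows from Theorems 3 and 4, because $\mathcal F(d,M)\subset\mathcal G(d,M)$. The upper bound in (a) is Theorem 2.

The lower bound in (a) is trivial when $\bar d-2\le1/\log p$. Otherwise set
$$d'=\min\{d-1,\lceil\bar d\log p\rceil\},\qquad p'=\lfloor(\bar d-2)p/d'\rfloor .$$
Then $d'\to\infty$ and $cp/\log^2p\le p'<p$. Put an arbitrary member of $\mathcal G(d',(1-\delta)M)$ on the first $p'$ nodes, and call it the core. Attach the remaining nodes to node $1$ as a path with known weights $\delta M/4$. The resulting graph has $\lambda_{\max}\le M$, maximum degree at most $d$, and at most $p'd'/2+p\le\bar dp/2$ edges.

The density factorizes. The differences within the core follow the model of the core, and the path increments are independent of them and have a known law. Theorem 4 applies to the core, in the case where $d'\tau\to0$. It gives
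$$\mathcal R(\mathcal G(d,\bar d,M))\ge(1-o(1))\,\frac{p'd'}p\cdot\frac{2(1-\delta)^2M^2\log(p'/d')}n .$$
Here $p'd'/p=\bar d-2-o(1)$ and $\log(p'/d')\ge(1-o(1))\log(p/\bar d)$. Letting $\delta\to0$ completes the proof. □

**Remark 2.** The condition $d\to\infty$ cannot be dropped from Theorem 1(b). For fixed $d$ under (S), Theorem 2 gives an upper bound with $d-2$ in place of $d$.

## 4 Conclusions

We have determined the exact asymptotic minimax risk for sparse Laplacians under the Frobenius norm, for all growing degree bounds in the high-dimensional regime. The upper bounds need no spectral gap, and a spectral gap does not lower the constant in Theorem 1(b). In the sparse regime, the leading term counts the independent cycles of the graph.

The exact constant for a fixed maximum degree remains open, as does efficient computation below the transition. The estimator above the transition is a quadratic program. The screening estimator searches over $p^{O(d)}$ supports, and the argument of Section 3.2.2 proves only that an optimal estimator exists.
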